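# Training Deep Linear Models on General Convex Losses by Sharing Weights and Then Unsharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the method of Yang et al. (2021), which trains a deep network with tied layers and unties them later. Its guarantees for deep linear networks require the square loss on whitened data, where the tied dynamics splits into scalar equations. We remove this requirement. For every convex analytic loss with bounded sublevel sets, the shared phase started at the identity minimizes the loss over the positive semidefinite cone at rate $O(1/(Lt))$, uniformly in the depth $L$. If the loss is strongly convex and this minimizer is positive definite, we recover the exponential rate of the whitened case. The two-phase method then needs $O(\log(1/\epsilon))$ iterations, independently of depth, on a larger class of targets than before. Giving inputs and outputs separate coordinates extends the $L$-fold rate to every target. Finally, we exhibit an open set of quadratic losses on which the method succeeds while untied gradient flow from the same initialization fails.

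## 1 Introduction

Many large models are stacks of identical modules, and some perform well even when all modules use the same weights (Lan et al., 2020). Yang et al. (2021) turned this observation into a training method, which ties the weights for an initial period and then releases them. They supported their experiments on BERT with an analysis of deep linear networks.

That analysis concerns the loss $\frac12\|P-\Phi\|_F^2$, where $P$ is the product of the layers. For a positive definite target $\Phi$, the shared weight commutes with $\Phi$, and each eigenvalue moves monotonically to its destination. This structure disappears once the inputs are correlated or the loss is changed. Eigenvectors then rotate, eigenvalues can move toward zero, and the trajectory may approach a degenerate saddle point.

In this paper, we show that the benefits of sharing survive without this structure. Our main result, Theorem 1, proves global convergence of the shared phase for general convex losses, on a time scale $1/L$. It needs no randomness, commutativity, restricted isometry, or small initial loss. The idea is that a negative power of $P$, divided by time, tracks the gradient of the loss. The gradient is thereby forced toward the positive semidefinite cone, which certifies optimality.

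Section 2 describes the algorithm, and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 concludes. The proofs are in Appendix A.

## 2 Sharing and Unsharing with a General Loss

**Model.** Let $L\ge2$, let $W_1,\dots,W_L\in\mathbb R^{d\times d}$, and write $W_{j:i}=W_j\cdots W_i$. For a loss $\ell:\mathbb R^{d\times d}\to\mathbb R$, the objective and its gradients are
$$\mathcal R=\ell(W_{L:1}),\qquad g_l=W_{L:l+1}^\top\,\nabla\ell(W_{L:1})\,W_{l-1:1}^\top .$$
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\operatorname{sym}X=(X+X^\top)/2$. Positive (semi)definite matrices are always symmetric.

**Algorithm.** As in Theorem 2 of Yang et al., the shared component, or *stem*, is kept symmetric.

> **Algorithm 1** (step size $\eta$, untying point $\tau$)
>
> 1. Set $W_1=\dots=W_L=I$.
> 2. At steps $k<\tau$, update every layer by $W_l\leftarrow W_l-\frac\eta L\operatorname{sym}\sum_{i=1}^Lg_i$.
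> 3. At steps $k\ge\tau$, update every layer by $W_l\leftarrow W_l-\eta g_l$.

In the first phase all layers equal one symmetric matrix $W$. Letting $\eta\to0$ gives the *shared flow*
$$\dot W=-\frac1L\sum_{l=1}^LW^{L-l}\,G\,W^{l-1},\qquad G=\operatorname{sym}\nabla\ell(P),\quad P=W^L,\quad W(0)=I.\tag{1}$$
If $\ell(X^\top)=\ell(X)$ for all $X$, the symmetrization has no effect. This is the case in Theorem 1 of Yang et al. We write $\mathcal R(t)$ for the objective at time $t$ and $\mathcal R_k$ for its value after $k$ steps.

## 3 Theoretical Analysis

We first give a small example on which the existing arguments fail, and then state the general results.

### 3.1 An Example with Correlated Inputs

Linear regression with input covariance $\Sigma\succ0$ has the loss
$$\ell(P)=\tfrac12\|(P-\Phi)\Sigma^{1/2}\|^2.\tag{2}$$
Take $\Phi=\operatorname{diag}(1,5)$ and $\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Then $\dot W(0)=\begin{pmatrix}0&2\\2&8\end{pmatrix}$. This matrix does not commute with $\Phi$, and it has a negative eigenvalue. So the invariant $\lambda_{\min}(P)\ge\min(1,\lambda_{\min}(\Phi))$, on which the whitened analysis rests, fails immediately.

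Local results do not apply either, since $\ell(I)=16$ while the singular matrix $\operatorname{diag}(0,5)$ has loss $1$. Nor do theorems on avoiding strict saddles: the initialization is deterministic, and for $L\ge3$ the critical point $W=0$ has zero Hessian.

### 3.2 Results for the Deep Linear Model

Let $\ell_+=\inf_{P\succeq0}\ell(P)$. The positive constants $C,c,h_0,s_0$ below may depend on $\ell$ and $d$. They never depend on the depth, the step size, or the untying point.

**Sharing Weights Converges for General Convex Losses**

The known result is the following.

**Fact 1** (Yang et al., 2021, Theorem 1). *If $\ell(P)=\frac12\|P-\Phi\|^2$ with $\Phi\succ0$, then the shared flow satisfies $\mathcal R(t)\le\exp\big(-2L\min(1,\lambda_{\min}^2(\Phi))\,t\big)\,\mathcal R(0)$.*

We replace its hypothesis by the following one.

**Assumption 1.** *The loss $\ell$ is convex and real analytic, and $\mathcal K=\{P\succeq0:\ell(P)\le\ell(I)\}$ is bounded.*

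This covers (2) for all $\Phi$ and all $\Sigma\succ0$, as well as softmax regression with a ridge penalty on $P$. It also covers least-squares matrix sensing, provided no nonzero $P\succeq0$ is annihilated by all the measurements. Under Assumption 1, the value $\ell_+$ is attained at some $P_+\succeq0$.

**Theorem 1** (Global convergence with weight sharing). *Under Assumption 1, the following hold for the shared flow, for every $L\ge2$ and $t>0$.*

*(a) We have $W(t)\succ0$ and*
$$\mathcal R(t)-\ell_+\le\frac{C}{Lt}.$$

*(b) If $\ell$ is $\mu$-strongly convex and $P_+\succ0$, then*
$$\mathcal R(t)-\ell_+\le C\exp\big(-2\mu L\min(1,\lambda_{\min}^2(P_+))\,t\big).$$

In the setting of Fact 1 we have $\mu=1$ and $P_+=\Phi$, so the exponent in (b) is the same as there. For the loss (2), part (b) says that every positive definite target is learned under every covariance $\Sigma\succ0$, at a rate proportional to $L$.

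**Remark 1.** The bound in (a) has the best possible order in $s=Lt$. Take $d=1$ and $\ell(p)=\frac12(p+1)^2$. As $L\to\infty$, the flow tends to the solution of $dp/ds=-p^2(p+1)\ge-2p^2$. For that solution, $\ell(p)-\ell_+\ge p\ge1/(1+2s)$.

**Sharing Weights Learns Every Target in a Wider Network**

Yang et al. compare Fact 1 with a result that allows any target but has no factor $L$ in its rate.

**Fact 2** (Wu et al., 2019). *If $\ell(P)=\frac12\|P-\Phi\|^2$, then untied gradient flow from $W_1=\dots=W_{L-1}=I$, $W_L=0$ satisfies $\mathcal R(t)\le e^{-2t}\mathcal R(0)$.*

Both properties can be had together. Let $d=d_x+d_y$. Feed the input into the first $d_x$ coordinates and read the output from the last $d_y$, as in Zou et al. (2020). The network then computes the lower left block $P_{21}\in\mathbb R^{d_y\times d_x}$.

**Theorem 2** (Arbitrary targets). *Let $\ell(P)=\ell_0(P_{21})$, where $\ell_0$ is $C^2$, bounded below, and satisfies $\|\nabla\ell_0\|^2\ge2\mu(\ell_0-\inf\ell_0)$ for some $\mu>0$. Then $\ell_+=\inf\ell_0$, and for every $L\ge3$ the shared flow satisfies*
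$$\mathcal R(t)-\ell_+\le\exp\big(-\mu\,d^{-2(L-1)/(L-2)}\,Lt\big)\,(\mathcal R(0)-\ell_+).$$

The hypothesis holds for least squares on any data set, including an underdetermined one. Appendix A.6 extends Theorems 1(b) and 2 to gradient descent, with an iteration count independent of $L$.

**Sharing Weights Finds an Initialization for Untied Training**

We return to the square network and add the second phase.

**Fact 3** (Yang et al., 2021, Theorem 2). *If $\ell(P)=\frac12\|P-\Phi\|^2$ and $\|\Phi-\Phi_0\|\le\lambda_{\min}(\Phi_0)/3$ for some $\Phi_0\succ0$, then Algorithm 1 with suitable parameters converges to $\Phi$.*

Let $\ell_{\rm sing}=\inf\{\ell(X):\det X=0\}$. We need only that some positive definite matrix fits better than every singular matrix.

**Theorem 3** (Sharing and then unsharing). *Let $\ell$ be real analytic and strongly convex, with minimizer $\Phi\in\mathbb R^{d\times d}$, and suppose $\ell_+<\ell_{\rm sing}$. For all $L\ge2$, $\eta\le h_0/L$ and $\tau\ge s_0/(\eta L)$, Algorithm 1 satisfies*
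$$\mathcal R_k-\ell(\Phi)\le Ce^{-c\eta L(k-\tau)}\qquad(k\ge\tau).$$
*In continuous time, untying at any $t_0\ge s_0/L$ gives $\mathcal R(t)-\ell(\Phi)\le Ce^{-cL(t-t_0)}$ for $t\ge t_0$.*

With $\eta=h_0/L$ and $\tau=\lceil s_0/h_0\rceil$, accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ iterations at every depth.

For the loss (2), the Eckart–Young theorem gives $\ell_{\rm sing}=\frac12\sigma_{\min}^2(\Phi\Sigma^{1/2})$. The hypothesis therefore reads
$$\|(\Phi-S)\Sigma^{1/2}\|<\sigma_{\min}(\Phi\Sigma^{1/2})\quad\text{for some }S\succeq0.$$
Even for $\Sigma=I$ this is weaker than the hypothesis of Fact 3. Indeed, suppose $\|\Phi-\Phi_0\|<\lambda_{\min}(\Phi_0)/\sqrt2$ and put $S=\operatorname{sym}\Phi$. By orthogonality, $\|\Phi-S\|+\|S-\Phi_0\|<\lambda_{\min}(\Phi_0)$. Hence $\|\Phi-S\|<\lambda_{\min}(S)\le\sigma_{\min}(\Phi)$.

**The Shared Phase Cannot Be Skipped**

In the setting of Fact 1, tied and untied training from the identity produce the same iterates (Bartlett et al., 2018). For general losses, they can have different outcomes.

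**Theorem 4** (Separation). *Let $d=3$ and $L\ge2$. There is a nonempty open set of strongly convex quadratic losses that satisfy the hypotheses of Theorem 3, but for which untied gradient flow from the identity has*
$$\liminf_{t\to\infty}\|W_{L:1}(t)-\Phi\|\ge2.$$
*The set contains a loss with $\Phi\succ0$. For even $L$, the tied flow without symmetrization fails in the same way.*

Thus the symmetric stem cannot be dropped from Theorem 1(b), and the first phase cannot be dropped from the continuous-time part of Theorem 3.

## 4 Related Work

Bartlett et al. (2018) analyze identity initialization for isotropic inputs. For positive definite targets, their analysis already gives an iteration count that is essentially independent of depth. Arora et al. (2019a) prove convergence from nearly balanced weights whose loss is below that of all singular matrices, and Cohen and Razin (2024) give the version for gradient flow and strongly convex losses. Theorem 3 asks this of the *best* positive definite matrix, wherever it lies. Our treatment of its second phase follows Arora et al., with estimates made uniform in depth.

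Other guarantees change the initialization or the architecture. Wu et al. (2019) zero the last layer and need $O(L^3\log(1/\epsilon))$ steps. Zou et al. (2020) obtain explicit depth-independent bounds for untied layers with the embedding of Theorem 2, provided the output is multiplied by a large data-dependent factor. Theorem 2 needs no such factor, although its rate depends on $d$. Zhang and Peyré (2026) treat general losses for two layers, and their extension to deep residual networks assumes a bound along the trajectory. Luo et al. (2025) treat four randomly initialized layers, with a balancing penalty and a target whose singular values are equal. For the depth-two factorization $UU^\top$, convergence to the semidefinite optimum from almost every initialization is known; see Martin et al. (2026). We know of no earlier global guarantee for identity initialization at arbitrary depth under a general convex loss.

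Several ingredients of our proofs have precedents. The variable $P^{-(1-2/L)}$ integrates the dynamics exactly in commuting and diagonal models (Arora et al., 2019b; Woodworth et al., 2020). Our Lemma 1 provides an inequality for it without commutativity. Lemma 2 is in the spirit of the gradient inequalities of Kurdyka et al. (2000). Do et al. (2026) prove that unbounded definable gradient trajectories converge in direction; we need only an averaged statement, which we prove directly. The determinant obstruction in Theorem 4 comes from Arora et al. (2019b) and Razin and Cohen (2020).

## 5 Conclusion

The convergence of weight sharing, and its $L$-fold rate, do not depend on whitened data or on the square loss. For general losses, the symmetric shared phase can also decide whether training succeeds at all. The exponents in Theorems 1(b) and 2 are explicit, but the prefactors in Theorem 1 and the thresholds in Theorem 3 come from compactness arguments. Whether they are polynomial in the dimension and the conditioning remains open.

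## A Proofs of Section 3

The constants $C$ and $c$ may change from line to line.

### A.1 Technical Lemmas

**Rescaling.** Put $s=Lt$ and $A=L(W-I)$. For symmetric $A$, define
$$p_L(a)=(1+a/L)^L,\qquad p_\infty(a)=e^a,\qquad F_L(A)=\ell(p_L(A)).$$
Then $P=p_L(A)$, and (1) becomes
$$A'=-\nabla F_L(A),\qquad A(0)=0,\tag{3}$$
where the prime denotes $d/ds$ and the gradient is taken among symmetric matrices. The shared phase of Algorithm 1 is gradient descent on $F_L$ with step $h=\eta L$. We also study (3) for $L=\infty$, and we write $\Delta=\ell(P)-\ell_+$.

The Taylor coefficients of $p_L$ are nonnegative, are bounded by those of $p_\infty$, and converge to them. So $F_L\to F_\infty$ together with its first two derivatives, uniformly on bounded sets.

Suppose $A\succ-LI$, which means $W\succ0$ and is vacuous for $L=\infty$. Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_i$. For a smooth scalar function $f$, let $f[a,b]$ be the average of its derivative between $a$ and $b$. The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) states that $(Df(A)[H])_{ij}=f[a_i,a_j]H_{ij}$. Since the derivative of $p_L$ is $p_L^{1-1/L}$, we get
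$$(\nabla F_L(A))_{ij}=p_L[a_i,a_j]\,G_{ij},\qquad\|\nabla F_L(A)\|\ge\lambda_{\min}(P)^{1-1/L}\|G\|.\tag{4}$$

**The dual variable.** Let $\gamma=1-2/L\in[0,1]$ and
$$\varphi_L(x)=\frac{x^{-\gamma}-1}{\gamma}\quad(L>2),\qquad\varphi_2(x)=-\log x,\qquad M=\varphi_L(P).$$
By convexity of the exponential, $\varphi_L(x)$ is nondecreasing in $L$. In particular,
$$-\log x\le\varphi_L(x)\le x^{-1}-1.\tag{5}$$
The derivative of $q=-\varphi_L\circ p_L$ is the reciprocal of the derivative of $p_L$. Since $M=-q(A)$, along (3) we have
$$(M')_{ij}=\kappa_{ij}G_{ij},\qquad\kappa_{ij}=p_L[a_i,a_j]\,q[a_i,a_j]\ge1,\qquad\kappa_{ii}=1.\tag{6}$$
Here the matrix $M'$ is expressed in the current eigenbasis, and the inequality is Cauchy–Schwarz. In particular, $(\operatorname{tr}M)'=\operatorname{tr}G$. Equations (4) and (6) do not use Assumption 1.

For the rest of A.1 and in A.2, we impose Assumption 1 and fix $B\ge1$ with $P\preceq BI$ on $\mathcal K$.

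**Lemma 1.** *For $2\le L\le\infty$, the solution of (3) exists for all $s\ge0$ and satisfies $A\succ-LI$. With constants $C,K_0$ independent of $L$, the following hold.*

*(i) $P(s)\succeq e^{-C(1+s)}I$. If $L\ge3$, then also $\|\log P(s)\|\le K_0\log s$ for $s\ge2$.*

*(ii) For all $S\ge1$,*
$$\Delta(S)\log S\le C\Big(1+\int_0^S\|P'(s)\|\,ds\Big).$$

*Proof.* Consider the maximal interval on which the solution exists and $A\succ-LI$. The loss is nonincreasing, so on this interval $P\in\mathcal K$ and $G$ is bounded. As $M(0)=0$, (6) gives $\operatorname{tr}M\le Cs$. By (5), $M\succeq-(\log B)I$. Therefore
$$\varphi_L(\lambda_{\min}(P))=\lambda_{\max}(M)\le C(1+s).$$
Using $\varphi_L\ge\varphi_2$ gives the first bound in (i). For $L\ge3$, using $\varphi_L\ge\varphi_3$ gives $\lambda_{\min}(P)\ge c(1+s)^{-3}$, and hence the second bound. On bounded time intervals, $A$ thus stays in a compact subset of $\{A\succ-LI\}$. So the maximal interval is $[0,\infty)$.

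For (ii), let $N=M-sG$. By (6),
$$(N')_{ij}=(\kappa_{ij}-1)G_{ij}-s(G')_{ij}.$$
The matrix $M$ is diagonal in the current eigenbasis, and $\kappa_{ii}=1$. Hence
$$\langle N,N'\rangle=-s\sum_{i,j}(\kappa_{ij}-1)G_{ij}^2-s\langle N,G'\rangle\le s\|N\|\|G'\|.$$
We have $N(0)=0$, and $\|G'\|\le C\|P'\|$ because $\nabla^2\ell$ is bounded on $\mathcal K$. It follows that
$$\|M(s)-sG(s)\|\le C\int_0^s\sigma\|P'(\sigma)\|\,d\sigma.\tag{7}$$

By (5), $\langle M,P\rangle\le d$ and $-\langle M,P_+\rangle\le dB\log B$. Convexity and (7) now give
$$\Delta(s)\le\langle G,P-P_+\rangle=\frac1s\langle M-N,P-P_+\rangle\le\frac Cs\Big(1+\int_0^s\sigma\|P'(\sigma)\|\,d\sigma\Big).$$
Divide by $s$ and integrate over $[1,S]$. The left side is at least $\Delta(S)\log S$, since $\Delta$ is nonincreasing. On the right side, exchange the integrals and use $\int_\sigma^\infty s^{-2}ds=1/\sigma$. ∎

By (ii), convergence follows if the path of $P$ has length $o(\log S)$ along some sequence $S\to\infty$. We use two classical results to establish this.

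**Fact 4** (Łojasiewicz, 1984). *A bounded gradient flow trajectory of a real analytic function $F$ has finite length. Near its limit $A_*$, we have $\|\nabla F\|\ge c|F-F(A_*)|^\theta$ for some $c>0$ and $\theta\in(0,1)$ depending on $F$ and $A_*$.*

**Fact 5** (van den Dries and Miller, 1994; 1996, Section 4). *The structure $\mathbb R_{\rm an,exp}$, generated by the exponential and by analytic functions restricted to compact cubes, is o-minimal. Its definable sets and maps have the following properties.*

- *A definable function of one variable is piecewise $C^1$, and is constant or strictly monotone on each of finitely many pieces.*
- *Every point in the closure of a definable set is the limit of a definable curve in that set.*
- *Every definable surjection has a definable section.*

Fact 4 gives no uniformity in $L$. It also does not apply at $L=\infty$, where $A$ may be unbounded. The next lemma replaces it there. Let $\Omega$ be the set of symmetric $A$ with $e^A\prec(B+1)I$.

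**Lemma 2.** *Let $f\in\mathbb R$, $K\ge0$ and $\varepsilon>0$. There are $\delta>0$ and $\bar s\ge2$ such that*
$$s\,(F_\infty(A)-f)\le\tfrac12s^2\|\nabla F_\infty(A)\|^2+\tfrac12K^2+\varepsilon\tag{8}$$
*whenever $s\ge\bar s$, $A\in\Omega$, $\|A\|\le K\log s$ and $F_\infty(A)\le f+\delta$.*

*Proof.* The exponential of a symmetric matrix is definable, by the spectral theorem. It maps $\Omega$ to a bounded set. So $F_\infty$ and its gradient are definable on $\Omega$.

Let $\mathcal D$ be the definable set of pairs $(s,A)$ with $s\ge2$, $A\in\Omega$ and $\|A\|\le K\log s$ for which (8) fails. On this set $F_\infty(A)>f$. If the lemma is false, then $(0,0)$ lies in the closure of
$$\{(1/s,\ F_\infty(A)-f):(s,A)\in\mathcal D\}.$$
Take a definable curve in this set tending to $(0,0)$. Its first coordinate is eventually strictly monotone, so we can parametrize it by $s$. Lifting it to $\mathcal D$ gives a definable curve $\tilde A(s)$, of class $C^1$ for large $s$, with
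$$(s,\tilde A(s))\in\mathcal D,\qquad r(s):=F_\infty(\tilde A(s))-f\to0.$$

Definable functions have limits in $[-\infty,\infty]$ as $s\to\infty$. By l'Hôpital's rule, each entry of $s\tilde A'(s)$ has the same limit as the corresponding entry of $\tilde A(s)/\log s$. Hence $s\|\tilde A'(s)\|\le K+o(1)$. Put $y=sr$ and $v=s\|\nabla F_\infty(\tilde A)\|$. Then
$$y>\tfrac12v^2+\tfrac12K^2+\varepsilon,\qquad|r'|\le(K+o(1))\,v/s^2.\tag{9}$$

The first inequality gives $v\le\sqrt{2sr}$, and then the second gives $|(\sqrt r)'|=O(s^{-3/2})$. Integrating from $s$ to $\infty$ shows that $r=O(1/s)$. So $y$ and $v$ have finite limits $y_*$ and $v_*$. Integrating the second inequality of (9) from $s$ to $\infty$ now yields
$$y_*\le Kv_*\le\tfrac12v_*^2+\tfrac12K^2.$$
This contradicts the first inequality. ∎

### A.2 Proof of Theorem 1

Lemma 1 shows that $W\succ0$. We write $\Delta_L$ when the depth matters.

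**Step 1: convergence at finite depth.** For fixed $L<\infty$, the trajectory of $A$ is bounded and $F_L$ is analytic. By Fact 4, the path of $A$ has finite length, and so does that of $P$. Lemma 1(ii) gives $\Delta_L(s)\to0$.

**Step 2: convergence at infinite depth.** Let $L=\infty$ and use the time $u=\log s\ge0$. Put
$$f=\lim_{u\to\infty}F_\infty(A),\qquad y=s\,(F_\infty(A)-f)\ge0,\qquad V=\frac{dA}{du}=-s\nabla F_\infty(A).$$
By Lemma 1(i), $\alpha=\limsup_{u\to\infty}\|A\|/u$ is finite. For any $K>\alpha$ and $\varepsilon>0$, Lemma 2 applies for all large $u$ and gives
$$\frac{dy}{du}=y-\|V\|^2\le-\tfrac12\|V\|^2+\tfrac12K^2+\varepsilon.$$
Integrate, use $y\ge0$, and let $K\downarrow\alpha$ and $\varepsilon\downarrow0$. We obtain
$$\limsup_{U\to\infty}\frac1U\int_0^U\|V\|^2\,du\le\alpha^2.\tag{10}$$

Choose $U_n\to\infty$ along which $A/u$ converges to a matrix $\bar V$ of norm $\alpha$. The average of $V$ over $[0,U_n]$ then tends to $\bar V$. Expanding the square and using (10) gives $\int_0^{U_n}\|V-\bar V\|^2du=o(U_n)$. By Cauchy–Schwarz,
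$$\int_0^{U_n}\|V-\bar V\|\,du=o(U_n),\qquad\text{and so}\qquad\sup_{0\le u\le U_n}\|A-u\bar V\|=o(U_n).\tag{11}$$

Along the trajectory, the linear map $D\exp(A)$ has norm at most $B$, and $Ae^A$ is bounded. Moreover,
$$\frac{dP}{du}=D\exp(A)[V]=D\exp(A)\Big[V-\frac Au\Big]+\frac{Ae^A}{u}.$$
Fix $\theta\in(0,1)$. By (11) and the last expression, the length of the path of $P$ over $[\theta U_n,U_n]$ is $o(U_n)$. By (11) and the middle expression, its length over $[0,\theta U_n]$ is at most $B\alpha\theta U_n+o(U_n)$. Since $\theta$ is arbitrary, the total length is $o(U_n)$. Lemma 1(ii) with $S=e^{U_n}$, together with monotonicity, gives $\Delta_\infty(s)\to0$.

**Step 3: uniformity in depth.** We claim that for each $\delta>0$ there is $s_\delta$ with
$$\Delta_L(s)\le\delta\qquad\text{for all }L\ge2\text{ and }s\ge s_\delta.\tag{12}$$
By Step 2, $\Delta_\infty<\delta$ at some finite time. By continuous dependence of (3) on the vector field, $\Delta_L<\delta$ at that time for all large $L$. Step 1 handles the finitely many remaining depths. Each $\Delta_L$ is nonincreasing, so (12) follows.

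**Step 4: proof of (a).** Let $L\ge3$ and $X=\log P$, and let $x_i\in(0,B]$ be the eigenvalues of $P$. The number $1/p_L[a_i,a_j]$ is the average of $x^{1/L-1}$ between $x_i$ and $x_j$. This is at most $B^{1/2}$ times the average of $x^{-1}$, which is $1/p_\infty[\log x_i,\log x_j]$. By (4),
$$\|\nabla F_\infty(X)\|^2\le B\,\|\nabla F_L(A)\|^2.$$

Apply Lemma 2 with $f=\ell_+$, $K=2K_0$ and $\varepsilon=1$ to the pair $(s/B,X)$. By Lemma 1(i) and (12), its conditions hold for all $s\ge s_1$, where $s_1\ge B^2$ is independent of $L$. With $y=s\Delta_L$, multiplying (8) by $B$ gives
$$y\le\tfrac12s^2\|\nabla F_L(A)\|^2+C_1,\qquad C_1=B(2K_0^2+1).$$
Consequently $sy'=y-s^2\|\nabla F_L(A)\|^2\le2C_1-y$ for $s\ge s_1$. Thus $y\le\max(s_1\Delta(0),2C_1)$ for all $s$, which is (a).

For $L=2$, Step 1 and Fact 4 give $\Delta'\le-c\Delta^{2\theta}\le-c\Delta^2$ for large $s$. So $\Delta=O(1/s)$ in this case too.

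**Step 5: proof of (b).** Strong convexity gives, for every $P\succeq0$,
$$\tfrac\mu2\|P-P_+\|^2\le\ell(P)-\ell_+\le\tfrac1{2\mu}\|G\|^2.\tag{13}$$
Let $\lambda=\min(1,\lambda_{\min}(P_+))$ and $\delta=\mu\lambda^2/8$. By (12) and (13), $P(s)\succeq\frac\lambda2I$ for $s\ge s_\delta$. Lemma 1(i) covers the earlier times. So there is $\rho\in(0,1]$, independent of $L$, with
$$P(s)\succeq\rho I\qquad\text{for all }s\ge0.\tag{14}$$

By (4) and (13),
$$\Delta'\le-2\mu\min(1,\lambda_{\min}(P))^2\,\Delta.$$
Together with (14), this gives $\Delta(s)\le e^{-2\mu\rho^2s}\Delta(0)$. Then (13) gives $\int_0^\infty\|P-P_+\|\,ds\le C$. Finally, $\min(1,\lambda_{\min}(P))^2\ge\lambda^2-2\|P-P_+\|$, so integrating the differential inequality again yields $\Delta(s)\le Ce^{-2\mu\lambda^2s}$. ∎

### A.3 Proof of Theorem 2

Every $d_y\times d_x$ matrix is the lower left block of some positive definite matrix, so $\ell_+=\inf\ell_0$. The flow exists for all time, because $\|A(s)\|^2\le s\int_0^s\|A'\|^2\le s\Delta(0)$. We have
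$$G=\frac12\begin{pmatrix}0&\nabla\ell_0^\top\\\nabla\ell_0&0\end{pmatrix},\qquad\operatorname{tr}G=0,\qquad\|G\|^2=\tfrac12\|\nabla\ell_0\|^2\ge\mu\Delta.$$

As long as $W\succ0$, (6) shows that $\operatorname{tr}M$ is constant. Hence $\operatorname{tr}P^{-\gamma}=d$, and
$$\lambda_{\min}(P)\ge d^{-1/\gamma}\ge d^{-3}.$$
So $W$ never becomes singular, and (14) holds with $\rho=d^{-3}$. Since $(1-1/L)/\gamma=(L-1)/(L-2)$, (4) gives
$$\Delta'\le-\mu\,d^{-2(L-1)/(L-2)}\,\Delta.\qquad∎$$

### A.4 Proof of Theorem 3

Let $\mu$ be the modulus of strong convexity. Fix $\ell_1\in(\ell_+,\ell_{\rm sing})$ and put $E=\ell_1-\ell(\Phi)$. The set $\mathcal S=\{X:\ell(X)\le\ell_1\}$ is compact and contains no singular matrix. So the singular values of its elements lie in an interval $[a,b]$ with $0<a\le1\le b$. In particular, $P_+\succ0$.

By Theorem 5 below, whose proof does not use this subsection, we can choose $h_0$ and $s_0$ so that $W\succ0$ and $W^L\in\mathcal S$ at step $\tau$. After decreasing $h_0$, we show by induction that at every step $k\ge\tau$,
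$$W_{L:1}\in\mathcal S,\qquad a/2\le\sigma_i(W_l)^L\le2b\quad\text{for all }i,l.\tag{15}$$
This holds at step $\tau$. Assume it holds through step $k$, and recall that $h=\eta L$.

**Descent.** By (15), $\|g_l\|\le C$, so each layer moves by at most $Ch/L$. For small $h$, all layers therefore satisfy $\|W_l\|_2\le\omega:=(4b)^{1/L}$ on the segment joining the two iterates. On this segment, the first and second derivatives of the product in a direction $(H_l)$ have norms at most $4b\sum_l\|H_l\|$ and $4b(\sum_l\|H_l\|)^2$. So the Hessian of $\mathcal R$ has norm at most $CL$. For small $h$,
$$\mathcal R_{k+1}\le\mathcal R_k-\frac\eta2\sum_l\|g_l\|^2.\tag{16}$$
Thus the product remains in $\mathcal S$. Also, the sum of $\eta\sum_l\|g_l\|^2$ over steps $\tau,\dots,k$ is at most $2E$.

**Balance.** The matrices $D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ vanish at step $\tau$. Since $W_{l+1}^\top g_{l+1}=g_lW_l^\top$, one step changes $D_l$ by $\eta^2(g_{l+1}^\top g_{l+1}-g_lg_l^\top)$. At step $k+1$ we therefore have $\sum_l\|D_l\|\le4\eta E$.

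At that step, define $Y_l=W_{l-1:1}^\top(W_l^\top W_l)^{L-l+1}W_{l-1:1}$. Then $Y_1=(W_1^\top W_1)^L$ and $Y_L=W_{L:1}^\top W_{L:1}$. The difference
$$Y_{l+1}-Y_l=W_{l:1}^\top\big[(W_{l+1}^\top W_{l+1})^{L-l}-(W_lW_l^\top)^{L-l}\big]W_{l:1}$$
has operator norm at most $L\omega^{2L}\|D_l\|$. Weyl's inequality then gives
$$|\sigma_i(W_1)^{2L}-\sigma_i(W_{L:1})^2|\le4L\omega^{2L}\eta E,\qquad|\sigma_i(W_l)^2-\sigma_i(W_1)^2|\le4\eta E.$$
Combining the two bounds,
$$|\sigma_i(W_l)^{2L}-\sigma_i(W_{L:1})^2|\le8L\omega^{2L}\eta E=128\,b^2Eh.$$
For small $h$ this is at most $3a^2/4$, which proves (15) at step $k+1$.

**Rate.** By (15), $\|g_l\|\ge\frac a2\|\nabla\ell\|$. Strong convexity gives $\|\nabla\ell\|^2\ge2\mu(\mathcal R_k-\ell(\Phi))$. So (16) implies
$$\mathcal R_{k+1}-\ell(\Phi)\le(1-\mu a^2h/4)\,(\mathcal R_k-\ell(\Phi)).$$

In continuous time, Theorem 1 gives $W\succ0$ and $W^L\in\mathcal S$ at time $t_0$. Afterwards the loss is nonincreasing and each $D_l$ stays zero. Hence $\sigma_i(W_l)^L=\sigma_i(W_{L:1})\ge a$, and $\dot{\mathcal R}\le-2\mu a^2L(\mathcal R-\ell(\Phi))$. ∎

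### A.5 Proof of Theorem 4

We treat the untied flow and, for even $L$, the unsymmetrized tied flow together. Up to a constant time change, both are gradient flows of a function that is bounded below. So they exist for all time and do not increase the loss. Write $P=W_{L:1}$.

**Both flows keep $\det P\ge0$.** For the tied flow, $\det P=(\det W)^L$ and $L$ is even. For the untied flow, $D_l=0$, so all layers have the same singular values. While they are invertible, $W_1^{-1}W_2^\top$ is orthogonal. Therefore
$$\frac d{dt}\log\det W_1=-\operatorname{tr}\big(W_1^{-1}W_2^\top W_{L:3}^\top\nabla\ell(P)\big)$$
is bounded on bounded time intervals, and no layer becomes singular.

**The loss.** For $n\ge1$, let
$$X=\begin{pmatrix}-1&-1&0\\1&-1&0\\0&0&1\end{pmatrix},\qquad\Phi_n=\operatorname{diag}(5,\tfrac12,n),\qquad Z_n=\frac{\Phi_n-X}{\|\Phi_n-X\|}.$$
Let $\Lambda_n$ be the line through $X$ and $\Phi_n$, and define
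$$\ell^{(n)}(P)=\tfrac12\operatorname{dist}(P,\Lambda_n)^2+\tfrac1{2n^3}\langle Z_n,P-\Phi_n\rangle^2.$$
This is a strongly convex quadratic with minimizer $\Phi_n\succ0$, so $\ell_+=0<\ell_{\rm sing}$.

**A barrier.** The midpoint $(X+\Phi_n)/2$ is block diagonal, with blocks
$$\begin{pmatrix}2&-1/2\\1/2&-1/4\end{pmatrix}\qquad\text{and}\qquad\frac{n+1}2.$$
The first block has determinant $-1/4$ and norm below $9/4$. So the midpoint has negative determinant, and its least singular value exceeds $1/9$.

Let $\Pi_n$ be the hyperplane through the midpoint orthogonal to $Z_n$. On $\Pi_n$, the distance to $\Lambda_n$ equals the distance to the midpoint. Hence every $P\in\Pi_n$ with $\det P\ge0$ has $\ell^{(n)}(P)\ge1/162$. The points $X$ and $\Phi_n$ lie on opposite sides of $\Pi_n$, each at distance more than $3$ from it.

**The flows end up on the wrong side.** As $n\to\infty$, the coefficients of $\ell^{(n)}$ converge to those of
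$$\tfrac12\|P-X\|^2-\tfrac12(P_{33}-1)^2.$$
Identify $x+iy$ with $\begin{pmatrix}x&-y\\y&x\end{pmatrix}$. For the limiting loss, both flows have all layers equal to $\operatorname{diag}(w,1)$, where
$$\dot w=-\bar w^{L-1}(w^L-z_0),\qquad w(0)=1,\qquad z_0=-1+i.$$
Then $z=w^L$ satisfies $\dot z=-L|z|^{2-2/L}(z-z_0)$. So $z$ moves along the segment from $1$ to $z_0$. This segment avoids $0$, and therefore $P(t)\to X$.

Fix $T$ with $\|P(T)-X\|<1/20$. By continuous dependence, for large $n$ the flows of $\ell^{(n)}$ satisfy
$$\|P(T)-X\|<1/20,\qquad\mathcal R(T)<1/200.\tag{17}$$
Fix such an $n$. Because the Hessian of $\ell^{(n)}$ is positive definite, every quadratic $\ell$ sufficiently close to $\ell^{(n)}$ has the following properties:

- it is strongly convex and satisfies $\ell_+<\ell_{\rm sing}$;
- its minimizer $\Phi$ is within distance $1$ of $\Phi_n$;
- $\{\ell\le1/200\}\subset\{\ell^{(n)}<1/162\}$;
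- its flows satisfy (17).

For such a loss, $P(T)$ is on the same side of $\Pi_n$ as $X$, and $P(t)$ cannot meet $\Pi_n$ for $t\ge T$. Hence $\|P(t)-\Phi\|\ge2$ for all $t\ge T$. ∎

### A.6 Discrete-Time Gradient Descent

For the loss of Fact 1, Theorem 3 of Yang et al. bounds the number of shared steps by $O(L\log(1/\epsilon))$. In both of our more general settings, $O(\log(1/\epsilon))$ steps suffice.

**Theorem 5** (Gradient descent with weight sharing). *Under the hypotheses of Theorem 1(b) or of Theorem 2, and for every $\eta\le h_0/L$, the shared phase of Algorithm 1 keeps $W\succ0$ and satisfies*
$$\mathcal R_k-\ell_+\le(1-c\eta L)^k\,(\mathcal R_0-\ell_+).$$

### A.7 Proof of Theorem 5

In both settings, $\|G\|^2\ge\mu\Delta\ge0$ whenever $P\succeq0$, and the flow satisfies (14). By (4), along the flow,
$$\Delta(s)\le e^{-\mu\rho^2s}\Delta(0),\qquad-(\sqrt\Delta)'\ge\tfrac12\rho\sqrt\mu\,\|A'\|.$$
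So the trajectory $\Gamma_L=\{A(s):s\ge0\}$ lies in a ball $\|A\|\le R$, with $R$ independent of $L$. On the ball of radius $R+1$, the first two derivatives of $F_L$ and of $A\mapsto p_L(A)$ are bounded uniformly in $L$.

On $\Gamma_L$ we have $P\succeq\rho I$ and $W\succeq\sqrt\rho\,I$. Hence there is $r\in(0,\frac12)$, independent of $L$, such that every $A$ within distance $2r$ of $\Gamma_L$ has $W\succ0$ and $P\succeq\frac\rho2I$. At such points,
$$\|\nabla F_L\|^2\ge\nu\Delta\ge0,\qquad\nu=\mu\rho^2/4.$$

Suppose the iterate $A_k$ is within distance $r$ of $\Gamma_L$. For small $h=\eta L$, the next step has length at most $r$, and the Hessian bound gives
$$0\le\Delta_{k+1}\le\Delta_k-\tfrac h2\|\nabla F_L(A_k)\|^2.$$
Consequently,
$$\Delta_{k+1}\le(1-\nu h/2)\Delta_k,\qquad\|A_{k+1}-A_k\|\le\frac4{\sqrt\nu}\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).\tag{18}$$

It remains to show that every iterate is within distance $r$ of $\Gamma_L$. Choose $\delta>0$ with $4\sqrt{2\delta/\nu}\le r/2$. Choose $S$, independent of $L$, such that the flow has $\Delta(S)\le\delta$. The standard error bound for Euler's method gives
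$$\|A_k-A(kh)\|\le Ch\qquad\text{for }k\le k_0=\lceil S/h\rceil.$$
For small $h$, these iterates are within $r/2$ of $\Gamma_L$, and $\Delta_{k_0}\le2\delta$. By induction and the second inequality in (18), all later iterates stay within $r/2$ of $A_{k_0}$. So (18) holds at every step, which proves the theorem with $c=\nu/2$. ∎
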